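# Mixability under Bandit Feedback: Exact Regret for a Forecaster Who Checks Only Its Own Guess

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online multiclass forecasting in the feedback model of NEWTRON [HK11]: the learner announces a distribution on $k$ labels, a guess is drawn from it, and only the correctness of the guess is revealed. We ask which losses still admit fast rates in this model. For every continuous strictly proper loss we find the exact constant $\Lambda\in(0,\infty]$ for which the minimax regret against $N$ experts, over all horizons, is $(\Lambda+o(1))\ln N$. The regret is bounded if and only if the curvature of the Bayes risk is at most a multiple of that of the *extropy* $-\sum_i(1-p_i)\ln(1-p_i)$. For $k\ge3$ the log-loss fails this test. The Brier score passes it, with $\Lambda=2(k-1)$. For linear forecasters in $n$ dimensions we give an efficient algorithm with Brier regret $\frac{(k-1)^2}{k}n\ln T+O(1)$ on adversarial data, and show that this leading constant is optimal.

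## 1 Introduction

In bandit multiclass prediction [KSST08], a learner guesses a label and is told whether it was right. Following a proposal of Abernethy and Rakhlin [AR09], Hazan and Kale [HK11] scored the distribution from which the guess is drawn, using the log-loss. That distribution then has two jobs: it is the forecast being judged, and it is the learner's only experiment. Their algorithm NEWTRON has $O(\log T)$ regret on adversarial data. However, the constant grows like $\delta^{-2}$, where $\delta$ is the smallest probability the model can assign, so it is exponential in the scale of the weights.

With full information, a similar exponential factor is necessary for proper learners [HKL14], and improper learners avoid it [FKLMS18]. With bandit feedback, the logarithmic bound of [FKLMS18] still contains such a factor. The bounds without it [BOZ17, FKLMS18, vdH20] grow like $\sqrt T$, and they compare the learner's mistakes with a surrogate loss of the competitor.

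In this paper we keep the feedback model and vary the loss. **Which losses can be learned at a fast rate by checking one's own guesses, and at what price?** Under full information the answer is classical. Regret independent of the horizon is possible exactly for mixable losses, and the mixability constant gives the optimal coefficient of $\ln N$ [Vov98]. Mixability is a bound on curvature relative to Shannon entropy [ERW12]. For the Brier score the optimal regret is $\ln N$ [VZ09].

We prove a bandit counterpart of each of these statements. Theorem 4 gives the optimal coefficient of $\ln N$, Corollary 5 shows that extropy [LSA15] takes the place of entropy, and Corollary 6 evaluates the Brier coefficient as $2(k-1)$. Theorem 9 shows that NEWTRON's own gradient estimator, with a different way of exploring, attains the optimal leading constant for linear Brier forecasting. None of our upper bounds needs a lower bound on the competitors' probabilities. They are all bounds on forecasting regret, with the same loss on both sides, and we claim no improved mistake bound.

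We know of no earlier treatment of this question. Fast rates under limited feedback are known in other models, such as KL-regularized problems with stochastic rewards [ZYX+25] and prediction with access to only a few experts per round [SB22]. Our constant $\Lambda$ is an information ratio in the spirit of [RV16]. Converting such ratios into adversarial algorithms by optimizing over beliefs is due to [LG21, XZ23], and our fixed-point step is in the style of defensive forecasting [CKZV10].

## 2 Preliminaries

### 2.1 Notation

Let $\Delta$ be the set of distributions on $[k]$, and $\Delta^\circ$ those with positive coordinates. We write $e_i$ for a basis vector, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The relative entropy between Bernoulli distributions is
$$\mathrm{kl}(a,b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}.$$
Pinsker's inequality gives $\mathrm{kl}(a,b)\ge2(a-b)^2$. The extropy of $p$ is $J(p)=-\sum_i(1-p_i)\ln(1-p_i)$.

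### 2.2 Problem setup

Forecasts lie in a set $\mathcal P$, which is either $\Delta$ or, to accommodate unbounded losses, $\Delta^\circ$. A loss is a continuous function $\ell:\mathcal P\times[k]\to\mathbb R$, and $\ell(q)$ denotes the vector $(\ell(q,y))_y$. Its Bayes risk and divergence are
$$L(r)=r\cdot\ell(r),\qquad B(r,q)=r\cdot\ell(q)-L(r).$$
We always assume that $\ell$ is *strictly proper*: $B(r,q)>0$ for $r\ne q$. The Brier score is $\ell(q,y)=\|q-e_y\|^2$, for which $B(r,q)=\|r-q\|^2$.

In round $t$, the experts announce $f_{t,1},\dots,f_{t,N}\in\mathcal P$, the learner announces $q_t\in\mathcal P$, and the adversary picks a hidden label $y_t$. A guess $\hat y_t\sim q_t$ is then drawn. The learner observes $\hat y_t$ and $b_t=1\{\hat y_t=y_t\}$. Its regret is
$$\max_{j\in[N]}\ \mathbb E\sum_{t=1}^T\big[\ell(q_t,y_t)-\ell(f_{t,j},y_t)\big].$$
Let $\mathrm{Reg}_T(N)$ be the minimax regret over randomized learners, and let $\mathrm{Reg}(N)=\sup_T\mathrm{Reg}_T(N)$. Our upper bounds allow adaptive adversaries. Our lower bounds use sequences fixed in advance.

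**Definition 1.** For $r\in\Delta$ and $q\in\Delta^\circ$, let $I(r,q)=\sum_iq_i\,\mathrm{kl}(r_i,q_i)$. Define
$$\Lambda=\sup_{r\ne q\in\Delta^\circ}\frac{B(r,q)}{I(r,q)},\qquad \kappa=\inf\{c\ge0:\ cJ-L\text{ is concave on }\Delta^\circ\},$$
where $\inf\emptyset=\infty$.

If the label has law $r$ and the learner says $q$, then $B(r,q)$ is its excess loss and $I(r,q)$ is the expected evidence it collects for $r$ against $q$. The following comparisons are proved in Appendix A.

**Lemma 1.** *For all $r,q\in\Delta^\circ$ we have $\|r-q\|^2\le2(k-1)I(r,q)$. For $k\ge3$ the constant is best possible.*

**Lemma 2.** $\Lambda\le4k\kappa$.

### 2.3 The surrogate lemma

For $r,q\in\Delta^\circ$, the likelihood ratio of a guess $i$ with answer $b$ is
$$M(r,q;i,1)=\frac{r_i}{q_i},\qquad M(r,q;i,0)=\frac{1-r_i}{1-q_i}.$$
The next lemma replaces an expert's forecast by a surrogate whose expected log-likelihood ratio pays for the regret, whatever the label. It is proved in Appendix B.

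**Lemma 3.** *Suppose $\Lambda<\infty$. For $q\in\Delta^\circ$ and $f\in\mathcal P$, the point*
$$\sigma(q,f)=\arg\min_{r\in\Delta}\ \Lambda I(r,q)-r\cdot(\ell(q)-\ell(f))$$
*is unique, lies in $\Delta^\circ$, and is continuous in $q$. For every $y\in[k]$,*
$$\ell(q,y)-\ell(f,y)\le\Lambda\sum_iq_i\ln M\big(\sigma(q,f),q;\,i,1\{i=y\}\big).$$

## 3 The MIXTRON algorithm

Algorithm 1 performs Bayesian updating on the observed bit, with each expert represented by its surrogate. The surrogates depend on the learner's forecast, so the forecast is chosen as a fixed point. One exists by Brouwer's theorem, because the right side of (1) maps $\{q\in\Delta:\min_iq_i\ge\gamma_t/k\}$ continuously into itself.

---

**Algorithm 1: MIXTRON.** Parameter: $\varepsilon>0$.

Set $w_{1,j}=1/N$ and $\gamma_t=1-\exp(-\varepsilon2^{-t})$. For $t=1,2,\dots$:

1. Receive the experts' forecasts and announce a solution $q_t$ of
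$$q=(1-\gamma_t)\sum_jw_{t,j}\,\sigma(q,f_{t,j})+\frac{\gamma_t}k\mathbf 1.\tag{1}$$
2. Observe $\hat y_t$ and $b_t$, and let $M_{t,j}=M(\sigma(q_t,f_{t,j}),q_t;\hat y_t,b_t)$.
3. Set $w_{t+1,j}=w_{t,j}M_{t,j}/Z_t$, where $Z_t=\sum_jw_{t,j}M_{t,j}$.

---

**Statement and discussion of main theorem.**

**Theorem 4.** *If $\Lambda<\infty$, the regret of MIXTRON is at most $\Lambda(\ln N+\varepsilon)$ at every horizon, so $\mathrm{Reg}(N)\le\Lambda\ln N$. Whether or not $\Lambda$ is finite,*
$$\lim_{N\to\infty}\frac{\mathrm{Reg}(N)}{\ln N}=\Lambda.$$

We record two consequences, whose proofs are completed in Appendix B.

**Corollary 5.** *For every $N\ge2$,*
$$\kappa/36\le\mathrm{Reg}(N)\le4k\kappa\ln N.$$
*Thus bounded regret is possible if and only if $cJ-L$ is concave for some finite $c$.*

**Corollary 6.** *For the Brier score with $k\ge3$, we have $\Lambda=2(k-1)$. Moreover, given features $x_t\in\mathbb R^n$ with $\|x_t\|\le R$, there is a learner whose Brier regret against the forecasters $\mathrm{softmax}(\alpha Wx_t)$, $\|W\|\le D$, is at most*
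$$2k(k-1)n\ln(1+6\alpha RDT)+2.$$

**Discussion of the bound.** Checking label $i$ has Fisher information $1/(q_i(1-q_i))$, and it happens with probability $q_i$. The product is $1/(1-q_i)$, which is the curvature of $-J$. This is why extropy appears. For $k=2$ the feedback reveals the label, extropy equals entropy, and we recover ordinary mixability.

Since $-\nabla^2J$ dominates the identity, any loss whose Bayes risk has a bounded Hessian admits bounded regret. This includes the spherical score. The unbounded loss $-\sum_{i\ne y}\ln(1-q_i)$ also qualifies, since its Bayes risk is $J$.

For $k\ge3$, consider the direction $e_1-e_2$ at points with $p_1=p_2\to0$. There the curvature of $J$ stays bounded, while that of entropy diverges. So the log-loss has unbounded regret against just two experts. The same test shows that the power score with $L(p)=-\sum_ip_i^a$, $a>1$, admits bounded regret exactly when $a\ge2$. All these losses are mixable under full information.

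Corollary 6 concerns the class used in [HK11]. For that class, changing the loss gives logarithmic regret with only logarithmic dependence on $\alpha RD$. This learner is improper and inefficient; Section 4 gives an efficient one for linear forecasters.

**Analysis.**

*Proof (Theorem 4).* Let $\bar r=\sum_jw_{t,j}\sigma(q_t,f_{t,j})$ and $i=\hat y_t$. Then $Z_t$ is either $\bar r_i/q_{t,i}$ or $(1-\bar r_i)/(1-q_{t,i})$. By (1), both are at most $1/(1-\gamma_t)$. Since $w_{T+1,j}\le1$,
$$\sum_{t\le T}\ln M_{t,j}\le\ln N+\sum_{t\le T}\ln Z_t\le\ln N+\varepsilon.$$
Let $\mathbb E_t$ denote expectation over $\hat y_t$, given everything chosen before it. Lemma 3 says that
$$\ell(q_t,y_t)-\ell(f_{t,j},y_t)\le\Lambda\,\mathbb E_t\ln M_{t,j}.$$
Summing and taking expectations proves the upper bound. The limit follows from Lemma 7 below, by taking the supremum over $r$ and $p$. ∎

We need two lower bounds. The second is used for Corollary 5 and is proved in Appendix B.

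**Lemma 7.** *For $r\ne p\in\Delta^\circ$, we have $\liminf_{N\to\infty}\mathrm{Reg}(N)/\ln N\ge B(r,p)/I(r,p)$.*

**Lemma 8.** *If $\mathrm{Reg}(2)<\rho<\infty$, then $36\rho J-L$ is concave on $\Delta^\circ$.*

*Proof (Lemma 7).* As in full-information lower bounds, we use random experts. Each usually says $p$ and occasionally says $r$, and one of them generates the labels. Until that expert is identified, a good learner must stay near $p$. It therefore pays about $B(r,p)$ for every $I(r,p)$ units of evidence. The main work is to show that well-timed exploration cannot improve this exchange rate.

*The instance.* Write $d=B(r,p)$, $\iota=I(r,p)$ and $C=\max_i\mathrm{kl}(r_i,p_i)$. Fix $\varepsilon\in(0,d)$ and a neighborhood $U$ of $p$ on which
$$B(r,q)\ge d-\varepsilon,\qquad\sum_iq_i\,\mathrm{kl}(r_i,p_i)\le\iota+\varepsilon.$$
By Lemma 10 in Appendix A, there is $c>0$ with $B(p,q)\ge c$ for all $q\notin U$.

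Fix $0<\pi\le1/36$ and $N>1/\pi$. Draw independent Bernoulli($\pi$) variables $\xi_{t,j}$. Set $f_{t,j}=r$ if $\xi_{t,j}=1$, and $f_{t,j}=p$ otherwise. Draw $j^*$ uniformly from $[N]$, and draw the labels independently with $y_t\sim f_{t,j^*}$. The worst-case regret of any learner is at least
$$\rho:=\mathbb E\sum_{t\le T}B(f_{t,j^*},q_t).$$

Let $\mathcal H_t$ be the learner's history before round $t$, and put
$$X_{t,j}=\prod_{s<t:\ \xi_{s,j}=1}M(r,p;\hat y_s,b_s),\qquad\bar X_t=\frac1N\sum_jX_{t,j}.$$
Here $X_{t,j}$ is the likelihood ratio of $\mathcal H_t$ given $j^*=j$, relative to the model in which all labels have law $p$. The posterior of $j^*$ is therefore $w_{t,j}=X_{t,j}/(N\bar X_t)$. Further conditioning on $(\xi_{t,j})_j$ and $q_t$ does not change it.

Let $\tau$ be the first $t\le T$ with $w_{t,j^*}>\pi$, or $T+1$ if there is none. Among the rounds $t<\tau$ with $\xi_{t,j^*}=1$, let $G$ be the expected number with $q_t\in U$, and $F$ the expected number with $q_t\notin U$. Then
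$$G\le\frac\rho{d-\varepsilon},\qquad G+F=\pi\,\mathbb E[\tau-1].\tag{2}$$

*Exploration rarely coincides with a deviation.* Let $A_t=\{j:w_{s,j}\le\pi\text{ for all }s\le t\}$, so that $t<\tau$ exactly when $j^*\in A_t$. Define
$$S_t=\sum_{j\in A_t}w_{t,j}\xi_{t,j},\qquad\bar\xi_t=\sum_jw_{t,j}\xi_{t,j},\qquad\chi_t=1\{q_t\notin U\}.$$
Then $F=\sum_t\mathbb E[\chi_tS_t]$. A round with $q_t\notin U$ and $\xi_{t,j^*}=0$ costs at least $c$, so $\sum_t\mathbb E[\chi_t(1-\bar\xi_t)]\le\rho/c$. By independence,
$$\mathbb E[S_t\bar\xi_t\mid\mathcal H_t]=\sum_{j\in A_t}\pi w_{t,j}\big(w_{t,j}+\pi(1-w_{t,j})\big)\le2\pi^2\Pr(t<\tau\mid\mathcal H_t).$$
Hence $\sum_t\mathbb E[S_t\bar\xi_t]\le2\pi(G+F)$. Split $\chi_tS_t$ as $\chi_t(1-\bar\xi_t)S_t+\chi_tS_t\bar\xi_t$. The AM–GM inequality and $S_t^2\le S_t\bar\xi_t$ give
$$\chi_tS_t\le\frac{\sqrt\pi}2\chi_t(1-\bar\xi_t)+\Big(\frac1{2\sqrt\pi}+1\Big)S_t\bar\xi_t.$$
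Thus $F\le\sqrt\pi\rho/(2c)+3\sqrt\pi(G+F)$. Using $3\sqrt\pi\le1/2$ and (2), we obtain
$$F\le C'\sqrt\pi\,\rho,\qquad\text{where }C'=\frac1c+\frac6{d-\varepsilon}.\tag{3}$$

*Identification requires evidence.* Summing the conditional expectations of the increments of $\ln X_{t,j^*}$ gives
$$\mathbb E\ln X_{\tau,j^*}\le(\iota+\varepsilon)G+CF.\tag{4}$$
The reciprocal likelihood ratios $1/\bar X_t$ and $1/X_{t,j^*}$ are positive martingales starting at 1, the second conditionally on $j^*$. By the maximal inequality, each ever reaches $e^u$ with probability at most $e^{-u}$. So the nonpositive variables $\min_t\ln\bar X_t$ and $\min_t\ln X_{t,j^*}$ both have expectation at least $-1$. On the event $\tau\le T$ we have $X_{\tau,j^*}\ge\pi N\bar X_\tau$. It follows that
$$\mathbb E\ln X_{\tau,j^*}\ge\Pr(\tau\le T)\ln(\pi N)-2.\tag{5}$$

Finally, (2) and (3) give $\Pr(\tau>T)\le(G+F)/(\pi T)\le C'\rho/(\pi T)$. Combining this with (2)–(5),
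$$\ln(\pi N)-2\le\rho\left(\frac{\iota+\varepsilon}{d-\varepsilon}+CC'\sqrt\pi+\frac{C'\ln(\pi N)}{\pi T}\right).$$
This holds for every learner, so it holds with $\mathrm{Reg}(N)$ in place of $\rho$. The constants $C,C'$ do not depend on $T$, $N$ or $\pi$. Let $T\to\infty$, $N\to\infty$, $\pi\to0$ and $\varepsilon\to0$, in that order. ∎

## 4 An efficient algorithm for linear forecasters

Now the learner sees $x_t\in\mathbb R^n$ with $\|x_t\|\le R$ before forecasting. It competes in Brier score with the predictors $Wx_t$, for $W\in\mathbb R^{k\times n}$. With full information, Zhdanov and Kalnishkan [ZK10] proved a bound with leading term $\frac k4n\ln T$ for a centered version of this class.

Algorithm 2 runs online ridge regression [Vov01, AW01] on estimated labels. The estimator is that of [HK11] with no uniform exploration: their gradient estimate is $(q_t-\tilde e_t)\otimes x_t$. We explore using a logarithmic barrier, a device from contextual bandits [FGMZ20], and make its weight proportional to the leverage of the current example. We may assume $x_t\ne0$, since otherwise the uniform forecast beats every $W$ and the round can be skipped.

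---

**Algorithm 2: BRIERTRON.** Parameter: $a>0$.

Set $A_0=a\,\mathrm{Id}_n$ and $S_0=0\in\mathbb R^{k\times n}$. For $t=1,2,\dots$:

1. Compute $z_t=S_{t-1}A_{t-1}^{-1}x_t$, $\ s_t=x_t^\top A_{t-1}^{-1}x_t$, and $\lambda_t=(1-\frac1k)s_t$.
2. Announce $q_t=\arg\min_{q\in\Delta^\circ}\ \|q-z_t\|^2-\lambda_t\sum_i\ln q_i$.
3. Observe $i=\hat y_t$ and $b_t$, and let $\tilde e_t=q_t+\dfrac{b_t-q_{t,i}}{q_{t,i}}\Big(e_i-\dfrac1k\mathbf 1\Big)$.
4. Set $A_t=A_{t-1}+x_tx_t^\top$ and $S_t=S_{t-1}+\tilde e_tx_t^\top$.

---

In step 2, the solution is
$$q_{t,i}=\tfrac12\Big(z_{t,i}-\mu+\sqrt{(z_{t,i}-\mu)^2+2\lambda_t}\Big),$$
where $\mu$ makes the coordinates sum to 1. With rank-one updates of the inverse, a round costs $O(n^2+kn)$ operations and the solution of one monotone scalar equation.

**Theorem 9.** *For every $W$ and $T$, BRIERTRON satisfies*
$$\mathbb E\sum_{t=1}^T\big[\|q_t-e_{y_t}\|^2-\|Wx_t-e_{y_t}\|^2\big]\le a\|W\|^2+\frac{(k-1)^2}k\,n\ln\Big(1+\frac{TR^2}{an}\Big).$$
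*Conversely, fix $k,n,R,D$ with $RD\ge\sqrt n$. As $T\to\infty$, the minimax regret against $\{\|W\|\le D\}$ is at least $\big(\frac{(k-1)^2}k-o(1)\big)n\ln T$.*

*Proof.* Let $c=1-1/k$, and drop the index $t$ within a round. Averaging over the guess gives
$$\mathbb E_t\tilde e=q+\sum_i(1\{i=y\}-q_i)(e_i-\tfrac1k\mathbf 1)=e_y,$$
$$\mathbb E_t\|\tilde e-q\|^2=c\Big(\frac{(1-q_y)^2}{q_y}+1-q_y\Big)=c\Big(\frac1{q_y}-1\Big).$$
With $V=\mathbb E_t\|\tilde e-e_y\|^2$, this says that $\|q-e_y\|^2+V=c(1/q_y-1)$.

Optimality in step 2, in the direction $e_y-q$, gives $2(q-z)\cdot(e_y-q)=cs(1/q_y-k)$. Therefore
$$\begin{aligned}\|z-e_y\|^2+V&\ge\|q-e_y\|^2+V+cs(1/q_y-k)\\&=(1+s)\big(\|q-e_y\|^2+V\big)-cs(k-1).\end{aligned}\tag{6}$$

Let $Q_t(W')=a\|W'\|^2+\sum_{u\le t}\|W'x_u-\tilde e_u\|^2$. The minimizer of $Q_{t-1}$ predicts $z$ on $x_t$. The cheapest way to change this prediction by a vector $v$ increases $Q_{t-1}$ by $\|v\|^2/s$. So
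$$\min Q_t-\min Q_{t-1}=\min_v\Big(\frac{\|v\|^2}s+\|z+v-\tilde e\|^2\Big)=\frac{\|z-\tilde e\|^2}{1+s}.$$
Put $\Psi_t=Q_t(W)-\min Q_t\ge0$, so that $\Psi_0=a\|W\|^2$. By (6), the variance cancels:
$$\begin{aligned}\mathbb E_t\Psi_t-\Psi_{t-1}&=\|Wx-e_y\|^2+V-\frac{\|z-e_y\|^2+V}{1+s}\\&\le\|Wx-e_y\|^2-\|q-e_y\|^2+\frac{(k-1)^2}k\cdot\frac s{1+s}.\end{aligned}$$
Summing over $t$ proves the upper bound, because
$$\sum_t\frac{s_t}{1+s_t}\le\sum_t\ln(1+s_t)=\ln\det(A_T/a)\le n\ln\Big(1+\frac{TR^2}{an}\Big).$$

For the converse we use the van Trees inequality [GL95] in the following form. Suppose $\theta\in\mathbb R^m$ has a smooth, compactly supported prior whose Fisher information has finite trace $F_0$. Suppose a finite-valued observation has a smooth positive likelihood whose Fisher information has trace at most $F_1$. Then every estimator satisfies $\mathbb E\|\hat\theta-\theta\|^2\ge m^2/(F_0+F_1)$.

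Let $x_t$ cycle through $Re_1,\dots,Re_n$. Draw $\theta^1,\dots,\theta^n\in\Delta^\circ$ independently from such a prior on the $(k-1)$-dimensional affine hull of $\Delta$. When $x_t=Re_j$, draw $y_t\sim\theta^j$. The matrix with columns $\theta^j/R$ has norm at most $D$, and the expected regret to it in such a round is $\mathbb E\|q_t-\theta^j\|^2$.

Condition on the other columns and on the learner's internal randomness. Only rounds with feature $Re_j$ contribute Fisher information about $\theta^j$. A guess $i$ in such a round contributes trace
$$\frac{\|e_i-\frac1k\mathbf 1\|^2}{\theta^j_i(1-\theta^j_i)}\le(1+\varepsilon)k,$$
provided the prior is supported close enough to $\frac1k\mathbf 1$. The regret is therefore at least
$$n\sum_{u=0}^{\lfloor T/n\rfloor-1}\frac{(k-1)^2}{F_0+(1+\varepsilon)ku}\ge\frac{(k-1)^2}{(1+\varepsilon)k}\,n\ln T-O(1).$$
Since $\varepsilon>0$ is arbitrary, the converse follows. ∎

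## 5 Future Work

We have not shown that the fixed point (1) can be computed efficiently for a general loss. Our guarantees hold in expectation against each fixed competitor; can the same constants be attained with high probability? Finally, Theorem 4 is sharp as $N\to\infty$, and the exact value of $\mathrm{Reg}(2)$ for the Brier score with $k\ge3$ remains open.

## A Properties of the divergences

### A.1 Proof of Lemma 1

A label that the learner underrates may almost never be checked. But its missing mass must sit on labels that the learner overrates, and the proof collects the evidence there.

For $k=2$ the inequality follows from Pinsker's. So let $m=k-1\ge2$, and put
$$S=\{i:r_i<q_i\},\qquad x_i=q_i-r_i\ \ (i\in S),\qquad h=\sum_{i\in S}x_i.$$
The positive coordinates of $r-q$ also sum to $h$, so
$$\|r-q\|^2\le h^2+\sum_{i\in S}x_i^2.\tag{7}$$
Let $v(u)=u(1-u)$. The function $1/v$ is convex, and the density $2(1-s)$ on $[0,1]$ has mean $1/3$. Taylor's formula and Jensen's inequality give, for $i\in S$,
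$$q_i\,\mathrm{kl}(r_i,q_i)=q_ix_i^2\int_0^1\frac{(1-s)\,ds}{v(q_i-sx_i)}\ge\frac{x_i^2}{2a_i},\qquad a_i:=\frac{v(q_i-x_i/3)}{q_i}\le1.\tag{8}$$
If $|S|\le m-1$, then Cauchy–Schwarz bounds (7) by $m\sum_{i\in S}x_i^2\le2mI(r,q)$, as required. Otherwise relabel so that $S=[m]$ and $r_k=q_k+h$. There are two cases.

*Case 1: some $i\in S$, say $i=1$, has $q_1>1/2$ and $x_1>3(1-q_1)/m$.* Let $u=\sum_{i=2}^mx_i$. Then $u\le1-q_1\le mx_1/3$ and $u^2\le(m-1)\sum_{i=2}^mx_i^2$. So the right side of (7) is at most
$$\Big(2+\frac{2m}3\Big)x_1^2+m\sum_{i=2}^mx_i^2\le2m\Big(x_1^2+\frac12\sum_{i=2}^mx_i^2\Big)\le2mI(r,q).$$
The last step uses Pinsker's inequality for label 1 and (8) for the others.

*Case 2: every $i\in S$ has $q_i\le1/2$ or $x_i\le3(1-q_i)/m$.* Concavity of $v$ and the inequality $2q_i-1\le q_i^2$ give
$$a_i\le1-q_i+\frac{x_i(2q_i-1)}{3q_i}\le(1-q_i)\Big(1+\frac{q_i}m\Big)\le\frac{m(1-q_i)}{m-q_i}.$$
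Hence $m/a_i-1\ge(m-1)/(1-q_i)$. We apply (8) on $S$, Pinsker's inequality for label $k$, and then Cauchy–Schwarz:
$$\begin{aligned}2mI(r,q)-\sum_{i\in S}x_i^2&\ge(m-1)\sum_{i\in S}\frac{x_i^2}{1-q_i}+4mq_kh^2\\&\ge\Big(\frac{m-1}{m-1+q_k}+4mq_k\Big)h^2\ \ge\ (1-q_k+4mq_k)h^2\ \ge\ h^2.\end{aligned}$$
With (7), this proves the inequality.

For optimality, let $k\ge3$ and $\varepsilon\to0$. Take $q_i=\varepsilon$ and $r_i=\varepsilon-\varepsilon^2$ for $i\le k-2$. Take $q_{k-1}=\varepsilon^5$ and $r_{k-1}=\varepsilon^5+(k-2)\varepsilon^2$, and let $q_k=r_k$ hold the remaining mass. Then
$$\|r-q\|^2=(k-1)(k-2)\varepsilon^4,\qquad I(r,q)=\Big(\frac{k-2}2+o(1)\Big)\varepsilon^4,$$
so the ratio tends to $2(k-1)$. ∎

### A.2 Proof of Lemma 2

Assume $\kappa<\infty$. By propriety, $L(r)-L(q)$ lies between $(r-q)\cdot\ell(r)$ and $(r-q)\cdot\ell(q)$. Since $\ell$ is continuous, $L$ is differentiable along $\Delta^\circ$ with derivative $\ell(q)$. The tangent inequality for the concave function $\kappa J-L$ then gives
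$$B(r,q)\le\kappa\sum_i\Big[(1-r_i)\ln\frac{1-r_i}{1-q_i}+r_i-q_i\Big].$$
The $i$th bracket is at most $\mathrm{kl}(r_i,q_i)$, because $r_i\ln(r_i/q_i)\ge r_i-q_i$. It is also at most $(r_i-q_i)^2/(1-q_i)$, because $\ln u\le u-1$. Use the first bound when $q_i\ge1/2$ and the second otherwise. By Lemma 1, the sum is at most $2I(r,q)+2\|r-q\|^2\le4kI(r,q)$. ∎

### A.3 Distant forecasts are costly

**Lemma 10.** *Let $U$ be a neighborhood of $p\in\Delta^\circ$. There is $c>0$ such that $B(r,q)\ge c$ for all $q\in\mathcal P\setminus U$ and all $r$ sufficiently close to $p$.*

*Proof.* In the affine hull of $\Delta$, choose a closed ball around $p$ that is contained in $U\cap\Delta^\circ$. Let $r$ lie in the concentric closed ball of half the radius. The segment from $r$ to $q$ meets the boundary of the larger ball at a point $q'$. The linear function $u\mapsto u\cdot(\ell(q)-\ell(q'))$ is nonpositive at $q$ and nonnegative at $q'$, so it is nonnegative at $r$. Hence $B(r,q)\ge B(r,q')$. The pairs $(r,q')$ lie in a compact set on which $B$ is continuous and positive. ∎

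## B Proof of main lemmas

### B.1 The surrogate lemma

We prove Lemma 3. Let $F(r)$ be the function being minimized. It is strictly convex in $r$ and jointly continuous in $(r,q)$. So its minimizer over the compact set $\Delta$ is unique and continuous in $q$. At a boundary point of $\Delta$, the derivative of $F$ towards $q$ is $-\infty$. Hence the minimizer $r$ lies in $\Delta^\circ$, and $\nabla F(r)\cdot(e_y-r)=0$ for every $y$.

By propriety, $r\cdot(\ell(q)-\ell(f))\le B(r,q)\le\Lambda I(r,q)$, so $F(r)\ge0$. The tangent line of $\mathrm{kl}(\cdot,q_i)$ at $r_i$ takes the value $\ln M(r,q;i,b)$ at $b\in\{0,1\}$. Therefore
$$0\le F(r)+\nabla F(r)\cdot(e_y-r)=\Lambda\sum_iq_i\ln M(r,q;i,1\{i=y\})-\ell(q,y)+\ell(f,y).\qquad∎$$

### B.2 Proof of Lemma 8

Fix $p\in\Delta^\circ$ and $v\ne0$ with $v\cdot\mathbf 1=0$. For small $\varepsilon>0$, put
$$p^\pm=p\pm\varepsilon v,\qquad Q=\sum_i\frac{v_i^2}{1-p_i},\qquad T=\Big\lfloor\frac1{9\varepsilon^2Q}\Big\rfloor.$$
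For a function $\Phi$, write $g_\Phi=\Phi(p)-\frac12(\Phi(p^+)+\Phi(p^-))$. Then $g_J=\varepsilon^2Q/2+o(\varepsilon^2)$.

Let the two experts always say $p^+$ and $p^-$, and take a learner with regret at most $\rho$ at horizon $T$. Let $P_\pm$ be the law of its history when the labels are i.i.d. from $p^\pm$. Then $\mathbb E_\pm\sum_tB(p^\pm,q_t)\le\rho$.

Let $U=\{q:q_i<2p_i\text{ for all }i\}$. By Lemma 10, the expected number of rounds with $q_t\notin U$ under $P_+$ is at most $\rho/c$, with $c$ independent of $\varepsilon$. Also
$$\mathrm{kl}(p_i^+,p_i^-)=\frac{2\varepsilon^2v_i^2}{p_i(1-p_i)}+o(\varepsilon^2).$$
The chain rule for relative entropy gives
$$\mathrm{KL}(P_+\|P_-)=\mathbb E_+\sum_t\sum_iq_{t,i}\,\mathrm{kl}(p_i^+,p_i^-)\le(4+o(1))\varepsilon^2QT+O(\varepsilon^2)\le\frac12$$
for small $\varepsilon$. By Pinsker's inequality, the measure $\min(P_+,P_-)$ has mass at least $1/2$.

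Every forecast $q$ satisfies $B(p^+,q)+B(p^-,q)=2g_L+2B(p,q)\ge2g_L\ge0$. Integrating against $\min(P_+,P_-)$ and summing over rounds yields $2\rho\ge Tg_L$. Thus $g_L\le(18\rho+o(1))\varepsilon^2Q$.

It follows that $\Phi=36\rho J-L$ satisfies $\liminf_{\varepsilon\to0}g_\Phi/\varepsilon^2\ge0$, for every $p$ and $v$. Suppose $\Phi$ were not concave. Then for small $\eta>0$, the continuous function $\Phi_\eta=\Phi-\eta\|\cdot\|^2$ would fall below one of its chords. Let $v$ be the direction of that chord, and let $p$ be an interior point where $\Phi_\eta$ falls furthest below it. At $p$ we have $g_{\Phi_\eta}\le0$ for all small $\varepsilon$. This says $g_\Phi\le-\eta\varepsilon^2\|v\|^2$, a contradiction. ∎

### B.3 Proofs of Corollaries 5 and 6

Duplicating experts shows that $\mathrm{Reg}(N)\ge\mathrm{Reg}(2)$, and Lemma 8 gives $\mathrm{Reg}(2)\ge\kappa/36$. Theorem 4 and Lemma 2 give the upper bound of Corollary 5.

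The first claim of Corollary 6 is Lemma 1. For the second, softmax is 1-Lipschitz and the Brier score is 3-Lipschitz on $\Delta$, so each round's loss is $3\alpha R$-Lipschitz in $W$. The ball $\|W\|\le D$ has a $1/(3\alpha RT)$-net of size at most $(1+6\alpha RDT)^{kn}$. Run MIXTRON on this net with $\varepsilon=1/\Lambda$. The parameter $\varepsilon$ and the discretization each add at most 1 to the regret. ∎
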